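\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Iv}[1]{\mathbf{#1}}
\newcommand{\PSD}{\mathrm{PSD}}
\newcommand{\tw}{\mathrm{tw}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Limits on Trading Universal for Existential Variables in Exists-Forall Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exists-forall constraints that are linear in the existential variables can be solved by splitting only along the universal variables. This suggests adding existential variables in order to remove universal ones. We determine how far this is possible for the basic constraints of the class. Positive semidefiniteness of an $n\times n$ matrix needs exactly $n-1$ universal variables, and non-negativity of a polynomial of degree at least two on an $m$-dimensional box needs exactly $m$. This holds for any number of added variables and conjuncts, and for analytic coefficients. If the constraint is strictly feasible, it holds even for Lipschitz coefficients, and for H\"older coefficients the bound is multiplied by the H\"older exponent. Sparse quadratic templates can do with boundedly many universal variables if and only if their treewidth is bounded. The results extend the theorems of Fawzi and Averkov on semidefinite representations with small blocks.
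\end{abstract}

\section{Problem Description}

Given a closed convex set $K\subseteq\RR^r$, we ask for the smallest $s$ such that $K$ is described by a constraint
\begin{equation}\label{eq:form}
\exists z\;\Big[\,C(x,z)=d\;\wedge\;\bigwedge_{i=1}^{\nu}\forall y\in\Iv{B}_i\;\big[\,y\in G_i\Rightarrow p_i(y)\cdot(x,z)\leq q_i(y)\,\big]\Big].
\end{equation}
Here each $\Iv{B}_i$ is a box in $\RR^s$, each \emph{guard} $G_i$ is a subset of $\Iv{B}_i$, and $C(x,z)=d$ is a system of linear equalities. The number $\nu$ and the length of the vector $z$ are finite but unrestricted. We call (\ref{eq:form}) a \emph{reformulation of $K$ with $s$ universal variables} if $K$ is the closure of the set of all $x$ that satisfy it. For instance, the unit ball is described by
\[\forall y\in[-1,1]^r\;\;[\,2y\cdot x\leq 1+y\cdot y\,],\]
with $r$ universal variables, but also by
\[\exists z\;\Big[\,z_1+\dots+z_r\leq 1\;\wedge\;\bigwedge_{i=1}^r\forall y\in[-1,1]\;\;[\,2yx_i-z_i\leq y^2\,]\Big],\]
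with a single one.

These are the constraints solved by the algorithm of Hlad{\'\i}k and Ratschan~\cite{HR}. Their conjuncts are Boolean combinations in which one inequality contains the existential variables. For fixed $y$, such a combination is a truth value, that inequality, or its negation, and the guards sort out these cases. Making strict inequalities weak replaces a non-empty solution set by its closure, so (\ref{eq:form}) loses nothing.

Their algorithm splits the boxes $\Iv{B}_i$ and leaves the existential variables to linear programming. An existential variable thus costs two columns of a linear program, while a universal variable adds a dimension to the subdivision. It is natural to ask whether the expensive kind can always be traded for the cheap kind, as in the example. Under either of two non-degeneracy conditions, called tameness and robustness, we obtain the following answers.
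\begin{itemize}
\item The cone $\PSD_n$ of positive semidefinite $n\times n$ matrices needs exactly $n-1$ universal variables. The cone of polynomials of degree at most $D\geq2$ that are non-negative on an $m$-dimensional box needs exactly $m$.
\item For robust reformulations this requires only Lipschitz coefficients. With H\"older exponent $\gamma$, the threshold for $\PSD_n$ is $\gamma(n-1)$.
\item Some semialgebraic cones in $\RR^{2k+1}$ need $k$ universal variables in every tame reformulation, although their duals need one.
\item For semidefinite matrices with a given sparsity graph, the number needed is polynomially related to the treewidth, and proportional to it for planar graphs.
\end{itemize}

These cones arise whenever a certificate is sought by means of a polynomial template. For example, the quadratic forms that do not increase along the trajectories of an asymptotically stable linear system in $\RR^n$ form a cone linearly isomorphic to $\PSD_n$. Our bounds concern reformulations that preserve the whole solution set, as is necessary if further constraints on $x$ may be added later. They say nothing about approximations, or about transformations that preserve only solvability.

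The example above is a form of the standard reduction of the second-order cone to three-dimensional cones~\cite{BN}. Every set with a second-order cone representation can do with $s=1$. By a theorem of Scheiderer~\cite{Sch21}, this includes all closed convex semialgebraic sets in the plane.

The closest lower bounds that we know of come from conic optimization. Fawzi~\cite{Fawzi} proved that $\PSD_3$ has no second-order cone representation. Averkov~\cite{Averkov} proved, among other things, that $\PSD_n$ cannot be represented by finitely many linear matrix inequalities of order $n-1$. These are the cases of our first result in which the coefficients are quadratic in $y$ and come from matrix inequalities. Saunderson~\cite{Saunderson} extended such bounds to products of cones whose chains of faces are short. This does not cover (\ref{eq:form}), since one polynomial conjunct with $s=1$ can have arbitrarily long chains of faces. With $s=2$, one can even define sets that have no semidefinite representation at all~\cite{Sch18}. Nevertheless, $s=2$ will turn out to be insufficient for $\PSD_4$.

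The question resembles Hilbert's thirteenth problem on superpositions of functions of few variables, where the answer also depends on the regularity allowed~\cite{Vitushkin}. There, the semialgebraic objects are the hard ones to bound. Here, we get exact bounds for explicit semialgebraic cones.

Section~\ref{sec:basic} gives the upper bounds and explains the non-degeneracy conditions. Section~\ref{sec:reg} extracts smooth data from a possibly non-smooth reformulation, and Section~\ref{sec:lower} derives the main lower bound. Section~\ref{sec:hankel} treats cones of small dimension, Section~\ref{sec:sparse} treats sparse templates, and Section~\ref{sec:conclusion} lists open questions.

We write $K^*=\{\ell:\ell\cdot x\geq0\text{ for all }x\in K\}$ for the dual of a cone, $S$ for the unit sphere in $\RR^n$, and $v^\perp=\{u\in S:u\cdot v=0\}$.

\section{Basic Reformulations}
\label{sec:basic}

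For $y\in\RR^{n-1}$, let $v_i(y)\in\RR^n$ result from inserting the entry $1$ at position $i$. Then $X\in\PSD_n$ if and only if
\begin{equation}\label{eq:psd}
\bigwedge_{i=1}^n\forall y\in[-1,1]^{n-1}\;\;[\,v_i(y)^TX\,v_i(y)\geq0\,].
\end{equation}
There are two artificial ways to lower the number of universal variables.

The first is to substitute a space-filling map for $y$. A Peano curve gives $s=1$ with continuous coefficients. More precisely, if $\gamma(n-1)<s<n-1$, then there is a $\gamma$-H\"older map from the $s$-cube onto the $(n-1)$-cube~\cite{Shchepin}, and we get $\gamma$-H\"older coefficients.

The second is to write $K$ as a countable intersection of half-spaces $p_j\cdot x\leq q_j$. Take non-zero smooth functions $\varphi_j\geq0$ with disjoint supports in $[0,1]$, scaled to decay sufficiently fast. Then
\[\forall y\in[0,1]\;\;\Big[\sum_j\varphi_j(y)\,(p_j\cdot x-q_j)\leq0\Big]\]
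describes $K$ with $s=1$ and $C^\infty$ coefficients. These coefficients oscillate infinitely often, and no $x$ satisfies the inequality strictly for all $y$. Excluding either of the two features will be enough.

\begin{definition}
A reformulation is \emph{tame} if all $p_i$, $q_i$, $G_i$ are definable in one o-minimal expansion of the real field. It is \emph{robust} if the $p_i$, $q_i$ are continuous and some $(x,z)$ satisfies the equalities as well as $p_i(y)\cdot(x,z)<q_i(y)$ for all $i$ and all $y$ in the closure of $G_i$.

We denote by $\sigma(K)$ the least $s$ for which $K$ has a reformulation that is tame, or robust with Lipschitz coefficients.
\end{definition}

Tameness holds whenever coefficients and guards are built from functions analytic on the boxes, such as terms in $+$, $\times$, $\exp$, $\sin$ and $\cos$~\cite{DM}. Robustness is a pointwise form of the hypothesis in the termination theorem of~\cite{HR}, and it puts no condition on the guards. The constraint (\ref{eq:psd}) has both properties, so $\sigma(\PSD_n)\leq n-1$. Its space-filling variants are still robust.

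We use the following facts on definable sets~\cite{vdD}. A definable subset of $\RR$ is finite or contains an interval. Definable relations have definable selections. Dimension equals Hausdorff dimension, does not grow under closure or definable maps, and is preserved by definable maps with finite fibers.

\section{Regularizing a Reformulation}
\label{sec:reg}

We first sketch the argument (sub-section~\ref{sec:idea}) and turn a reformulation into a factorization (sub-section~\ref{sec:convex}). Then we enlarge the factors to fields of subspaces (sub-section~\ref{sec:envelope}) and prove that these are continuous (sub-section~\ref{sec:cont}) and differentiable (sub-section~\ref{sec:smooth}) on dense open sets.

\subsection{Basic Idea}
\label{sec:idea}

The inequality $v^TXv\geq0$ is valid on $\PSD_n$, so it is a non-negative combination of inequalities of the reformulation. It is tight at $X=uu^T$ for all $u\in v^\perp$. Hence each inequality in the combination is tight at the solutions lying over these matrices. We would like to recover the hyperplane $v^\perp$ from one such inequality by a differentiable map. The inequalities would then form a set of dimension at least $n-1$.

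The obstacle is that the solution over $uu^T$ may depend on $u$ in a merely measurable way. We will show that for $n\geq3$ it can be replaced by a differentiable function of $u$. The replacement need not be feasible, but the relevant inequalities remain tight at it.

\subsection{Exploiting Convexity}
\label{sec:convex}

The first lemma adapts the factorization theorem of Yannakakis~\cite{Yannakakis} and of Gouveia, Parrilo and Thomas~\cite{GPT}. The set $A$ in it consists of normalized inequalities.

\begin{lemma}\label{lem:factor}
Let the closed convex cone $K\subseteq\RR^r$ have a reformulation with $s$ universal variables that is tame, or robust with $\gamma$-H\"older coefficients, $0<\gamma\leq1$. Then there are a linear map $\pi:\RR^N\to\RR^r$, a vector $e\in\RR^N$ and a compact set $A\subseteq\{a\in\RR^N:a\cdot e=1\}$ such that
\begin{enumerate}[(a)]
\item for every $\ell\in K^*$, the vector $\pi^T\ell$ is a non-negative combination of at most $N$ elements of $A$;
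\item for every $x\in K$ there is $b\in\RR^N$ with $a\cdot b\geq0$ for all $a\in A$ and $\ell\cdot\pi b=\ell\cdot x$ for all $\ell\in K^*$;
\item in the tame case $A$ is definable of dimension at most $s$, and in the robust case it has Hausdorff dimension at most $s/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the set of solutions $(x,z)$. Identify the linear span of $\{1\}\times Q$ with $\RR^N$ and put $\pi(t,x,z)=x$. Each $y\in G_i$ gives a linear functional
\[(t,x,z)\mapsto q_i(y)\,t-p_i(y)\cdot(x,z)\]
on this span. Discard those that are zero, and add the functional $t$. Let $e=(1,w)$, where $w$ is a relative interior point of $Q$ in the tame case, and a point witnessing robustness in the robust case. All our functionals are positive at $e$. Divide each by its value there, and let $A_0$ be the closure of the resulting set.

In the tame case $A_0$ is bounded, because its elements are non-negative on a fixed ball around $e$. It is also definable of dimension at most $s$. In the robust case the divisors are bounded away from zero, so $A_0$ consists of one point and finitely many $\gamma$-H\"older images of compact subsets of $\RR^s$. Thus $A_0$ is compact and satisfies (c).

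Let $\widehat Q=\{b:a\cdot b\geq0\text{ for all }a\in A_0\}$. Its points with $t>0$ are the positive multiples of points of $\{1\}\times Q$, and any other point $b$ is the limit of such points $b+\varepsilon e$. Hence $\pi(\widehat Q)$ is a dense subset of $K$. The convex cone generated by $A_0$ has a compact base, so it is closed and equals $\widehat Q^*$. It therefore contains $\pi^TK^*$.

The set
\[\Phi=\{a\in\widehat Q^*:\pi^T\ell-a\in\widehat Q^*\text{ for some }\ell\in K^*\}\]
is a face of $\widehat Q^*$, and thus closed. Put $A=A_0\cap\Phi$, which again satisfies (c). By Carath\'eodory's theorem, $\pi^T\ell$ is a positive combination of at most $N$ elements of $A_0$. These lie in $\Phi$, which proves (a).

For (b), choose $b_j\in\widehat Q$ with $\pi b_j\to x$. For each $a\in A$ there is $\ell\in K^*$ with $0\leq a\cdot b_j\leq\ell\cdot\pi b_j$. So the orthogonal projections of the $b_j$ to the span of $A$ are bounded. Any limit point $b$ of these projections satisfies (b), since $\pi^TK^*$ lies in that span.
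\end{proof}

\subsection{Maximal Envelopes}
\label{sec:envelope}

For the rest of this section let $n\geq3$, let $\Omega\subseteq S$ be non-empty and open, and let $b:S\to\RR^N$ and $a_1,\dots,a_N:\Omega\to\RR^N$ be Borel maps such that
\begin{equation}\label{eq:orth}
a_i(v)\cdot b(u)=0\qquad\text{whenever }u\cdot v=0.
\end{equation}

We need three facts on Baire category~\cite[Section~8]{Kechris}. A Borel map has a continuous restriction to a comeager set. Preimages of meager sets under continuous open maps are meager. Finally, by the Kuratowski--Ulam theorem, a meager subset of a fiber bundle of manifolds is meager in the fiber over each point of a comeager subset of the base. Note that $\{(u,v)\in S\times S:u\cdot v=0\}$ is a fiber bundle over either factor.

\begin{definition}
An \emph{envelope} consists of non-empty open sets $U\subseteq S$ and $V\subseteq\Omega$, comeager subsets $U_0\subseteq U$ and $V_0\subseteq V$, and continuous fields $E(u)$, $u\in U_0$, and $F(v)$, $v\in V_0$, of subspaces of $\RR^N$, each field of constant dimension, such that
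\begin{enumerate}[(i)]
\item every point of $U$ is orthogonal to a point of $V$, and conversely;
\item $b(u)\in E(u)$ and $a_1(v),\dots,a_N(v)\in F(v)$;
\item $E(u)\perp F(v)$ whenever $u\in U_0$ and $v\in V_0$ are orthogonal.
\end{enumerate}
\end{definition}

If $U\times V$ contains some orthogonal pair, then (i) can be enforced by deleting the points that violate it. This leaves open sets, and we call it \emph{trimming}.

Envelopes exist. To see this, restrict the maps to comeager sets on which they are continuous. Choose $V$ around a point where the span of the $a_i(v)$ has maximal dimension. Among the points orthogonal to a point of $V$, choose $U$ in the same way for the span of $b(u)$. Then trim.

We fix an envelope for which $\dim E+\dim F$ is maximal. We may assume that
\begin{equation}\label{eq:dense}
U_0\cap v^\perp\text{ is dense in }U\cap v^\perp\text{ for all }v\in V_0,\text{ and symmetrically.}
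\end{equation}
Indeed, delete from $V_0$ all $v$ for which $U\setminus U_0$ is not meager in $v^\perp$, and do the same for $U_0$. Only meager sets are removed. Repeat this countably often and take the intersections.

Call $u\in U$ \emph{regular} if $E(u')$ has a limit as $u'\to u$ within $U_0$. These limits extend $E$ continuously to the set of regular points, which contains $U_0$. All definitions and statements in this section have a symmetric version, with the roles of $U,E$ and $V,F$ exchanged. We observe:
\begin{equation}\label{eq:limit}
\text{if $u$ is regular and $v\in V\cap u^\perp$, then every cluster value of $F$ at $v$ is orthogonal to $E(u)$.}
\end{equation}
For if $v_j\to v$ within $V_0$, then (\ref{eq:dense}) provides $u_j\in U_0\cap v_j^\perp$ with $u_j\to u$, and (iii) passes to the limit.

We say that $v\in V$ is \emph{pinned by} an open set $U'\subseteq U$ if there are open sets $O_1,\dots,O_N\subseteq U'$, each meeting $v^\perp$, such that
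\[\dim\big(E(u_1)+\dots+E(u_N)\big)\geq N-\dim F\quad\text{for all regular }u_1\in O_1,\dots,u_N\in O_N.\]

\begin{lemma}\label{lem:pin}
If $U'$ is open and dense in $U$, then the points pinned by $U'$ form an open and dense subset of $V$.
\end{lemma}

\begin{proof}
Openness is clear. Let $V'\subseteq V$ be non-empty and open. By (i) and the density of $U'$, we may shrink $V'$ so that $v^\perp$ meets $U'$ for all $v\in V'$. For $v\in V_0\cap V'$, let $\Sigma(v)$ be the sum of the spaces $E(u)$ with $u\in U_0\cap U'\cap v^\perp$. By (iii), $\Sigma(v)^\perp\supseteq F(v)$.

The sum $\Sigma(v)$ is attained by $N$ points $u_1,\dots,u_N$. If $v'\in V_0$ is close to $v$, then by (\ref{eq:dense}) the set $U_0\cap U'\cap v'^\perp$ has points close to them. So $\Sigma(v')$ contains vectors close to a basis of $\Sigma(v)$. Choose $v_0$ with $\dim\Sigma(v_0)$ maximal. It follows that $\Sigma$ is continuous and of constant dimension on $V_0\cap V''$, for some open neighborhood $V''\subseteq V'$ of $v_0$.

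After trimming $U'$ and $V''$, the fields $E$ and $\Sigma^\perp$ form an envelope. Maximality forces $\dim\Sigma(v_0)=N-\dim F$. Small neighborhoods of $N$ points attaining $\Sigma(v_0)$ now show that $v_0$ is pinned.
\end{proof}

\subsection{Ensuring Continuity}
\label{sec:cont}

The next step follows a pattern from the regularity theory of functional equations~\cite{Jarai}: a value is determined by values at other points, and these can be moved off any meager set.

\begin{lemma}\label{lem:cont}
Each of $U$ and $V$ has a dense open subset consisting of regular points.
\end{lemma}

\begin{proof}
Suppose that $v$ is pinned, and that each of the corresponding sets $O_j\cap v^\perp$ contains a regular point $u_j$. By (\ref{eq:limit}) and a comparison of dimensions, the only cluster value of $F$ at $v$ is $(E(u_1)+\dots+E(u_N))^\perp$. Since Grassmannians are compact, $v$ is regular.

Let $V_1$ be the set of points pinned by $U$, and let $U_1$ be the set of points pinned by $V_1$. Both are open and dense by Lemma~\ref{lem:pin}. Fix any $u\in U_1$, and consider
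\[M=\{(v,u'):v\in u^\perp,\ u'\in v^\perp,\ u'\neq\pm u\}.\]
Since $n\geq3$, the map $(v,u')\mapsto u'$ makes $M$ a bundle of spheres over $S\setminus\{\pm u\}$. Hence the pairs with $u'\in U\setminus U_0$ are meager in $M$. Now apply the Kuratowski--Ulam theorem to the other projection. For a dense set of $v\in u^\perp$, it shows that $U_0\cap v^\perp$ is dense in $U\cap v^\perp$. By the first paragraph, those $v$ among them that lie in $V_1$ are regular.

So each of the open subsets of $V_1$ that pin $u$ contains a regular point of $u^\perp$. By the symmetric version of the first paragraph, $u$ is regular. The claim for $V$ follows by symmetry.
\end{proof}

\subsection{Ensuring Smoothness}
\label{sec:smooth}

Let $(Rf)(v)$ be the mean of a function $f$ over $v^\perp$. This operator, the spherical Radon transform, preserves continuity. It annihilates spherical harmonics of odd degree and multiplies those of degree $2k$ by
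\[(-1)^k\prod_{j=1}^k\frac{2j-1}{n+2j-3},\]
see~\cite[Section~3.4]{Groemer}. For $n\geq3$ this factor is $O(k^{-1/2})$, so $R$ maps the Sobolev space $H^t(S)$ into $H^{t+1/2}(S)$. We also use Moser's estimate: a smooth function of finitely many bounded $H^t$ functions is again in $H^t$, for every $t>0$~\cite[Section~3.1]{Taylor}.

\begin{lemma}\label{lem:smooth}
The field $E$ is of class $C^3$ on a dense open set of regular points of $U$.
\end{lemma}

\begin{proof}
Let $P_E$ and $P_F$ be the orthogonal projectors onto $E$ and $F$. Suppose that $P_E$ is locally in $H^t$ on a dense open set $U'$ of regular points. By Lemma~\ref{lem:cont}, this holds for $t=0$. By Lemmas~\ref{lem:pin} and~\ref{lem:cont}, there is a dense open set $V'\subseteq V$ of regular points pinned by $U'$. We claim that $P_F$ is locally in $H^{t+1/2}$ on $V'$.

Let $v_0\in V'$, and pick points $u_j\in O_j\cap v_0^\perp$ in the sets that pin it. Take a smooth function $\chi\geq0$ with compact support in $U'$ that is positive at all $u_j$. The matrix function
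\[Y=R(\chi P_E)\]
is continuous, positive semidefinite and in $H^{t+1/2}$. The kernel of $Y(v)$ consists of the vectors orthogonal to $E(u)$ for all $u\in v^\perp$ with $\chi(u)>0$. For $v\in V'$ it contains $F(v)$, by (\ref{eq:limit}). At $v_0$, and hence nearby, its dimension is at most $\dim F$. So near $v_0$ the kernel is $F(v)$, and the other eigenvalues of $Y(v)$ stay away from zero. The spectral projector for an isolated group of eigenvalues is a smooth function of the matrix. Thus $P_F$ is a smooth function of $Y$ near $v_0$, and the claim follows from Moser's estimate.

By the symmetric argument, $P_E$ is locally in $H^{t+1}$ on a dense open set of regular points. After finitely many rounds, the Sobolev embedding theorem gives the lemma.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

We can now carry out the plan of sub-section~\ref{sec:idea}.

\begin{theorem}\label{thm:main}
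Let $K$ be a closed convex cone, $n\geq3$, and $\Omega\subseteq S$ non-empty and open. Assume that there are a smooth map $c:S\to K$ and a continuous map $\ell:\Omega\to K^*$ with
\[\ell(v)\cdot c(u)=(u\cdot v)^2.\]
Then every tame reformulation of $K$ has $s\geq n-1$, and every robust reformulation with $\gamma$-H\"older coefficients has $s\geq\gamma(n-1)$.
\end{theorem}

\begin{proof}
Take $\pi$, $e$ and $A$ from Lemma~\ref{lem:factor}. By part (c) of that lemma, it suffices to show that $A$ has positive $(n-1)$-dimensional Hausdorff measure.

\emph{Selection.} For $u\in S$, choose $b(u)$ as in part (b), with $x=c(u)$. For $v\in\Omega$, write
\[\pi^T\ell(v)=\sum_{i=1}^N\lambda_i(v)\alpha_i(v),\qquad\lambda_i(v)\geq0,\quad\alpha_i(v)\in A.\]
The admissible choices form closed relations with $\sigma$-compact sections, so we can make the choices Borel~\cite[Theorem~18.18]{Kechris}. Put $a_i=\lambda_i\alpha_i$. The numbers $a_i(v)\cdot b(u)$ are non-negative and sum to $(u\cdot v)^2$. Hence (\ref{eq:orth}) holds, and we take a maximal envelope as in Section~\ref{sec:reg}.

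\emph{A differentiable replacement for $b$.} Let $\rho$ be the orthogonal projector onto the span of $K^*$. By Lemma~\ref{lem:smooth}, there is a non-empty open set $U'\subseteq U$ of regular points on which $P_E$ is $C^3$ and $\rho\pi P_E$ has constant rank. Using the Moore--Penrose inverse, define the $C^3$ map
\[\tilde b(u)=P_E(u)\,\big(\rho\pi P_E(u)\big)^+\rho\,c(u)\in E(u),\qquad u\in U'.\]
For $u\in U_0\cap U'$, the equation $\rho\pi b=\rho c(u)$ has the solution $b(u)\in E(u)$, so $\tilde b(u)$ solves it too. By continuity $\rho\pi\tilde b=\rho c$ on all of $U'$.

Let $\widehat U\subseteq\RR^n$ be the open cone over $U'$. For $\alpha\in\RR^N$ put
\[f_\alpha(w)=|w|^2\;\alpha\cdot\tilde b(w/|w|),\qquad w\in\widehat U.\]
This function is $C^3$ in $w$ and linear in $\alpha$. Let $V'$ be the set of $v\in V$ for which $v^\perp$ meets $U'$. It is open, and non-empty by (i). For $v\in V'$ write $L_v=\{w\in\widehat U:w\cdot v=0\}$.

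We claim that for every $v\in V'$ there are $\lambda_i\geq0$ and $\alpha_i\in A$ with
\begin{equation}\label{eq:sum}
\sum_{i=1}^N\lambda_if_{\alpha_i}(w)=(w\cdot v)^2\ \text{ on }\widehat U,\qquad\lambda_if_{\alpha_i}=0\ \text{ on }L_v\text{ for all }i.
\end{equation}
For $v\in V_0\cap V'$ the selected values work, by (ii) and (\ref{eq:limit}). Any other $v\in V'$ is a limit of points $v_j\in V_0\cap V'$. The set $A$ is compact and $\sum_i\lambda_i(v_j)=\ell(v_j)\cdot\pi e$ is bounded, so the selected values converge along a subsequence. Every point of $L_v$ is a limit of points of the $L_{v_j}$, so (\ref{eq:sum}) holds in the limit.

\emph{Recovering $v$ from one inequality.} Fix $v\in V'$ and $w_0\in L_v$. The Hessian of $(w\cdot v)^2$ is not zero. By (\ref{eq:sum}), there is thus $\alpha\in A$ such that $f_\alpha$ vanishes on $L_v$ and has non-zero Hessian at $w_0$. If $\nabla f_\alpha$ is non-zero somewhere on $L_v$, let $h_\alpha=f_\alpha$. Otherwise, let $h_\alpha$ be a partial derivative $\partial_jf_\alpha$ with $\nabla h_\alpha(w_0)\neq0$.

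In both cases $h_\alpha$ is $C^2$, vanishes on $L_v$, and has non-zero gradient on a non-empty relatively open part of $L_v$. There the gradient is parallel to $v$. Choose a line $g$ through two rational points that crosses this part transversally, at a point $w$. Then
\begin{equation}\label{eq:ift}
w\in g\cap\widehat U,\qquad h_\alpha(w)=0,\qquad\partial_gh_\alpha(w)\neq0,
\end{equation}
where $\partial_g$ is the derivative along $g$, and
\[v=\pm\nabla h_\alpha(w)/|\nabla h_\alpha(w)|.\]

There are countably many choices for the line $g$, the sign, and the type $f,\partial_1f,\dots,\partial_nf$ of $h$. Fix one of them. By the implicit function theorem, the set of all $(\alpha,w)$ with $\alpha\in\RR^N$ that satisfy (\ref{eq:ift}) is a countable union of graphs of $C^2$ maps $\alpha\mapsto w(\alpha)$ on open subsets of $\RR^N$. On each graph, the above expression for $v$ is a $C^1$ function of $\alpha$.

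Hence $V'$ is covered by countably many images of subsets of $A$ under locally Lipschitz maps. Since $V'$ is a non-empty open subset of $S$, the $(n-1)$-dimensional Hausdorff measure of $A$ cannot be zero.
\end{proof}

\begin{corollary}\label{cor:psd}
Let $n\geq2$, $m\geq1$ and $D\geq2$.
\begin{enumerate}[(a)]
\item $\sigma(\PSD_n)=n-1$, and the same holds for the cone of copositive $n\times n$ matrices.
\item The cone of polynomials of degree at most $D$ that are non-negative on $[0,1]^m$ has $\sigma=m$.
\item For a robust reformulation of $\PSD_n$ with $\gamma$-H\"older coefficients, $s\geq\gamma(n-1)$ is necessary and $s>\gamma(n-1)$ is sufficient.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds come from Section~\ref{sec:basic}, with boxes $[0,1]^{n-1}$ in the copositive case, and from the definition of the cone in (b). For $n=2$ or $m=1$, the lower bounds say that $s\neq0$, which holds because the cones are not polyhedral.

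Otherwise we apply Theorem~\ref{thm:main}. For (a) and (c), take $c(u)=uu^T$ and $\ell(v)=vv^T$, with $\Omega$ the set of unit vectors with positive entries. For (b), take $n=m+1$, let $c(u)$ be the polynomial $(u_0+u_1y_1+\dots+u_my_m)^2$, and let $\ell(v)$ be $v_0^2$ times evaluation at $(v_1,\dots,v_m)/v_0$. Here $\Omega$ consists of the unit vectors with $0<v_j<v_0$ for $j=1,\dots,m$.
\end{proof}

In particular, each additional universal variable enlarges the class of sets that can be described.

\section{Cones of Small Dimension}
\label{sec:hankel}

The number of universal variables needed for $\PSD_n$ is about the square root of twice its dimension. On the other hand, every closed convex semialgebraic cone $K\subseteq\RR^r$ has the tame description
\[\forall y\in[-1,1]^r\;\;[\,y\in K^*\Rightarrow y\cdot x\geq0\,].\]
We now show that for tame reformulations, linear growth in $r$ cannot be avoided. Let $H_k$ be the cone of all $(x_0,\dots,x_{2k})$ whose Hankel matrix $(x_{i+j})_{i,j=0}^k$ is positive semidefinite. As in~\cite{Averkov,Saunderson}, the obstruction is the neighborliness of the moment curve. A count of dimensions takes the place of the Ramsey argument used there.

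\begin{theorem}\label{thm:hankel}
The least number of universal variables in a tame reformulation of $H_k\subseteq\RR^{2k+1}$ is $k$.
\end{theorem}

\begin{proof}
The upper bound is (\ref{eq:psd}). For the lower bound, take $\pi$ and $A$ from Lemma~\ref{lem:factor}. Choose $b(t)$ definably as in part (b), for $x=(1,t,\dots,t^{2k})$. Let $I$ be an open interval for which the span of $b(I)$ has least dimension. Then a function $\alpha\cdot b(t)$ that vanishes on a subinterval of $I$ vanishes on all of $I$. So it is either zero on $I$ or has finitely many zeros there. Consequently the definable set
\[Z=\{(\alpha,t_1,\dots,t_k)\in A\times I^k:\ \alpha\cdot b\not\equiv0\text{ on }I,\ \ \alpha\cdot b(t_1)=\dots=\alpha\cdot b(t_k)=0\}\]
has finite fibers over $A$, and $\dim Z\leq s$.

Given $t_1,\dots,t_k\in I$, the coefficient vector of $\prod_j(t-t_j)^2$ lies in $H_k^*$. By parts (a) and (b) of Lemma~\ref{lem:factor}, this polynomial is a positive combination of non-negative functions $\alpha\cdot b(t)$ with $\alpha\in A$. All of them vanish at $t_1,\dots,t_k$, and at least one is not zero on $I$. So $Z$ projects onto $I^k$, and $k\leq s$.
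\end{proof}

The dual cone $H_k^*$ consists of the non-negative univariate polynomials $f$ of degree at most $2k$. It is described by $f(y)\geq0$ and $y^{2k}f(1/y)\geq0$ for $y\in[-1,1]$, so it needs just one universal variable. Thus our measure, unlike the block size of a semidefinite representation, is far from invariant under duality.

\section{Sparse Templates}
\label{sec:sparse}

The example of the ball worked because its variables do not interact. We now show that for quadratic templates given by a set of monomials that includes all squares, a tree-like pattern of interaction is the only way to get by with boundedly many universal variables.

A quadratic form has \emph{pattern} $\Gamma$ if its variables are indexed by the vertices of the graph $\Gamma$, and mixed terms occur only for edges. Let $\PSD(\Gamma)$ be the cone of positive semidefinite forms with this pattern, and let $\tw(\Gamma)$ be the treewidth.

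The triangular grid $T_n$ has as vertices the triples of non-negative integers with sum $n-1$. For each such triple $\tau$ with sum $n-2$, the three vertices $\tau+e_1$, $\tau+e_2$, $\tau+e_3$ are joined to a triangle. The construction in the next lemma is due to Colin de Verdi\`ere~\cite{CdV}, and we include its short proof.

\begin{lemma}\label{lem:minor}
If $\Gamma$ has the complete graph on $n\geq2$ vertices or $T_n$ as a minor, then $\PSD_n$ is the closure of a linear image of $\PSD(\Gamma)$.
\end{lemma}

\begin{proof}
Call the minor $\Delta$. We first find $\Theta\in\PSD(\Delta)$ with an $n$-dimensional kernel $W$, such that every quadratic form on $W$ is the restriction of a form with pattern $\Delta$. For the complete graph take $\Theta=0$. For $T_n$ take
\[\Theta(\eta)=\sum_\tau(\eta_{\tau+e_1}+\eta_{\tau+e_2}+\eta_{\tau+e_3})^2.\]
An element of the kernel can be prescribed freely on one side of the grid and is then determined, so $\dim W=n$. There are $n(n+1)/2$ squares $\eta_{ijk}^2$, and it suffices to show that they are linearly independent on $W$. The vector $\eta_{ijk}=a^ib^jc^k$ lies in $W$ whenever $a+b+c=0$. If $\sum d_{ijk}\eta_{ijk}^2$ vanishes on $W$, then polarization gives
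\[\sum d_{ijk}(aa')^i(bb')^j(cc')^k=0\qquad\text{whenever }a+b+c=a'+b'+c'=0.\]
The triples $(aa',bb',cc')$ fill a set with non-empty interior in $\RR^3$. Hence all $d_{ijk}$ are zero.

Now represent the vertices of $\Delta$ by disjoint connected vertex sets of $\Gamma$. Let $\Lambda$ be the sum of $(y_i-y_j)^2$ over the edges inside these sets, and of $y_i^2$ over the vertices outside them. The kernel $W_0$ of $\Lambda$ is the space of variables of $\Delta$, so we can regard $W$ as a subspace of $W_0$. Every form with pattern $\Delta$ is the restriction to $W_0$ of a form with pattern $\Gamma$.

If a form is positive definite on the kernel of a positive semidefinite form, then adding a large multiple of the latter makes it positive definite. Given a positive definite form on $W$, extend it with pattern $\Delta$ and add a large multiple of $\Theta$. Extend the result with pattern $\Gamma$ and add a large multiple of $\Lambda$. We obtain an element of $\PSD(\Gamma)$ with the given restriction to $W$. So restriction to $W$ is the required linear map.
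\end{proof}

\begin{theorem}\label{thm:tw}
There is a constant $\kappa>0$ such that for all graphs $\Gamma$,
\[\kappa\,\tw(\Gamma)^{1/10}\leq\sigma(\PSD(\Gamma))\leq\tw(\Gamma).\]
For planar graphs $\sigma(\PSD(\Gamma))\geq\kappa\,\tw(\Gamma)$, and for chordal graphs $\sigma(\PSD(\Gamma))=\tw(\Gamma)$.
\end{theorem}

\begin{proof}
Extend $\Gamma$ to a chordal graph whose cliques have at most $\tw(\Gamma)+1$ vertices. A positive semidefinite form with a chordal pattern is a sum of positive semidefinite forms in the variables of the maximal cliques~\cite{AHMR}. Take the coefficients of the summands as existential variables, express the sum by equalities, and apply (\ref{eq:psd}) to each summand. This reformulation is tame and robust, and it gives the upper bound.

A reformulation of a cone yields one for the closure of any linear image: introduce the image variables by equalities, and quantify the old variables existentially. This preserves $s$, tameness, robustness and Lipschitz continuity. By Lemma~\ref{lem:minor} and Corollary~\ref{cor:psd}, we get $\sigma(\PSD(\Gamma))\geq n-1$ whenever $\Gamma$ has one of the two minors. In particular $\sigma\geq1$ if $\Gamma$ has an edge. A chordal graph has a clique with $\tw(\Gamma)+1$ vertices, which settles that case.

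The graph $T_n$ is a minor of the $2n\times2n$ square grid: represent the vertex $(i,j,k)$ by the two grid points $(2i+j,j)$ and $(2i+j+1,j)$. A graph without a $g\times g$ grid minor has treewidth $O(g^9\,\mathrm{polylog}\,g)$~\cite{CT}, and $O(g)$ if it is planar~\cite{RST}. The remaining bounds follow.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Auxiliary existential variables cannot remove a single universal variable from the standard descriptions of semidefiniteness or of polynomial non-negativity on a box. Guards, high degrees and transcendental terms do not change this. For robust constraints, a saving requires coefficients that are less regular than Lipschitz, and the H\"older exponent determines its size.

The following questions remain open:
\begin{itemize}
\item Does Theorem~\ref{thm:hankel} hold for robust reformulations with Lipschitz coefficients? The regularization of Section~\ref{sec:reg} needs a family of boundary points of dimension at least two, and does not apply to a curve.
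\item For semialgebraic cones in $\RR^r$, the worst case for tame reformulations lies between $\lfloor(r-1)/2\rfloor$ and $r$. What is its exact value?
\item Is $\sigma(\PSD(\Gamma))$ proportional to the treewidth for all graphs?
\end{itemize}

\end{document}
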